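# Bicriteria chains in planar multicriteria location: Which systems of curves occur

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weakly efficient set of a planar multicriteria location problem is assembled from the solution sets, or chains, of its bicriteria subproblems. When the chains are arcs in general position they draw a complete graph, and we ask which drawings arise. A smooth $x$-monotone drawing with transversal intersections is exactly the system of chains of some problem if and only if no cycle of four edges winds twice around a point. Among simple drawings, taken up to homeomorphism, strictly quasiconvex criteria with a convex constraint produce precisely the pseudolinear ones, and unconstrained convex criteria already produce all of these. Unconstrained problems with one norm per demand point produce simple drawings that cannot be straightened, but they do not produce every pseudolinear drawing.

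*Keywords:* Location; Multicriteria; Inverse problem; Pseudolines

## 1. Introduction

When several criteria compete for the site of a facility, the analyst usually draws the set of reasonable compromises. In the plane the problem reads

$$v\text{-}\min_{z\in Y}\,(F_1(z),\dots,F_k(z)),\tag{1}$$

where $Y\subseteq\mathbb R^2$ is the feasible region. Its best-known instance is the Point-Objective problem, in which $F_i(z)=\gamma_i(z-a_i)$ for demand points $a_i$ and norms $\gamma_i$.

The solution set has been described at increasing levels of generality. For the Euclidean norm and $Y=\mathbb R^2$ it is the convex hull of the demand points [2]. Convex criteria were treated in [3,4]. Puerto and Rodríguez-Chía [1] allowed a convex constraint and strictly quasiconvex criteria, and hence a different norm at each demand point. Their description is built from the *chains* $\mathrm{WE}(F_i,F_j;Y)$, the weakly efficient sets of pairs of criteria. Their Example 3.5 shows that two norms can bend a chain into a conic, and their Example 3.3 shows that a chain can oscillate infinitely often.

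Later work has studied the topology of Pareto sets [5] and constructed single chains of infinite length [6]. Inverse problems for two agents appear in economics [7], and abstract order types have been represented by arrangements of convex bodies [8]. We know of no work on the inverse problem for the whole system of chains. The $\binom k2$ chains are controlled by only $k$ functions, so they cannot be independent. *Which systems of curves occur, and does each level of generality add new ones?*

We find an obstruction that involves four criteria. It is the only one for smooth monotone drawings with transversal intersections (Theorem 3.1). Up to homeomorphism, it is also the only one for simple drawings, those in which two edges meet at most once. For simple drawings up to homeomorphism, Theorems 3.2, 4.1 and 4.2 compare the four levels:

$$\text{one norm}\ \subsetneq\ \text{different norms}\ \subsetneq\ \text{convex}\ =\ \text{strictly quasiconvex}\ =\ \text{pseudolinear}.$$

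The first two classes refer to unconstrained problems. The equalities hold with or without a convex constraint.

Section 2 fixes the notation and proves the obstruction. Section 3 deals with general criteria and Section 4 with norms. Section 5 contains concluding remarks, and the technical lemmas are proved in the Appendix.

## 2. The model

The set $Y$ is nonempty, closed and convex. The criteria $F_i:\mathbb R^2\to\mathbb R$ are continuous, inf-compact and strictly quasiconvex. The last condition means that $F_i(z)<F_i(z')$ implies $F_i<F_i(z')$ on the open segment $zz'$. Convex functions satisfy it, and it makes the strict lower level sets convex. A point $z\in Y$ belongs to $\mathrm{WE}(F_i,F_j;Y)$ if no point of $Y$ is strictly better for both criteria.

**Definition 2.1.** A *drawing* of $K_k$ consists of distinct points $a_i$ and simple arcs $\Gamma_{ij}$ joining $a_i$ to $a_j$ and containing no other vertex. Two edges have finitely many common points, each a common endpoint or a proper crossing, and no three edges share a crossing. The drawing is *simple* if any two edges have at most one common point. Problem (1) *generates* the drawing if $a_i$ is the only minimizer of $F_i$ on $Y$ and $\mathrm{WE}(F_i,F_j;Y)=\Gamma_{ij}$ for all $i\ne j$.

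The *rotation system* of a simple drawing lists the cyclic order of the edges at each vertex. An arrangement of *pseudolines* is a family of simple curves, unbounded at both ends, any two of which meet exactly once and cross there. It is a *wiring diagram* if the curves are graphs of functions. A drawing is *pseudolinear* if its edges extend to distinct members of such an arrangement. We use the following known results.

- **(P1)** A simple drawing of $K_k$ is pseudolinear if and only if no subdrawing of $K_4$ has a crossing on the boundary of its unbounded face [9,10].
- **(P2)** Every pseudoline arrangement is homeomorphic to a wiring diagram [11].
- **(P3)** In a wiring diagram without triple points, list for each wire the wires crossing it upwards, from left to right, and then those crossing it downwards, from left to right. The resulting systems of cyclic orders are exactly the rotation systems of pseudolinear drawings of complete graphs [12].
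- **(P4)** $N$ real polynomials of degree at most $D$ in $v\le N$ variables have at most $(4eDN/v)^v$ sign patterns without zeros [13].

We also need an elementary observation.

**Remark 2.1.** Let $F_i,F_j$ be strictly convex with minimizers $a_i,a_j$. Then any arc of weakly efficient points from $a_i$ to $a_j$ is the whole chain. Indeed, $F_i$ takes values in $[F_i(a_i),F_i(a_j)]$ on the chain. It is also injective there, because the midpoint of two points with equal $F_i$ strictly dominates one of them.

The next result is the obstruction used throughout.

**Theorem 2.1.** *In a drawing generated by Problem (1), a cycle of $m$ edges has winding number of absolute value less than $m/2$ around every point not on it.*

**Proof.** Let $c$ be such a point. If $c\notin Y$, the winding number is zero. Otherwise let $U_i=\{F_i<F_i(c)\}$, a convex set that misses $c$.

For each edge $\Gamma_{ij}$ of the cycle there is a point $z_{ij}\in Y\cap U_i\cap U_j$, since $c\notin\Gamma_{ij}$. In particular $a_i\in U_i$. The point $z_{ij}$ strictly dominates no point of $\Gamma_{ij}$, so $\Gamma_{ij}\subseteq U_i\cup U_j$. This union is star-shaped about $z_{ij}$, and hence $\Gamma_{ij}$ is homotopic in it to the broken line $a_iz_{ij}a_j$.

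Now cut off each corner $a_i$ inside $U_i$. The cycle is then homotopic in $\mathbb R^2\setminus\{c\}$ to the polygon with the $m$ vertices $z_{ij}$. Each side of this polygon subtends an angle less than $\pi$ at $c$. $\square$

## 3. General criteria

By Theorem 2.1, every generated drawing satisfies the following condition.

**(W)** No cycle of four edges has winding number of absolute value at least $2$ around a point.

We prove two converses.

### 3.1. The case of monotone drawings

Write $a_i=(x_i,y_i)$. We call a drawing *smooth monotone* if:

- $x_1<\dots<x_k$;
- each $\Gamma_{ij}$ is the graph of a $C^\infty$ function $\varphi_{ij}$ on the closed interval between $x_i$ and $x_j$;
- two edges whose intervals have overlapping interiors have different slopes wherever they meet.

Edges may cross many times, even if they are adjacent. The proofs of the next two lemmas are in the Appendix.

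**Lemma 3.1.** *Let a real matrix $(y_{pr})$ satisfy*

$$\min(y_{pr},y_{qs})<\max(y_{ps},y_{qr})\qquad(p\ne q,\ r\ne s).\tag{2}$$

*Then there is a matrix $(\theta_{pr})$ whose rows are ordered like those of $(y_{pr})$ and whose columns are ordered oppositely, with ties preserved.*

**Lemma 3.2.** *Let a smooth monotone drawing satisfy (W). On any closed disc containing it in its interior there are $C^1$ functions $G_1,\dots,G_k$ such that:*

1. *off the line $x=x_i$, the function $G_i$ is smooth, has bounded second derivatives and satisfies $\partial_y^2G_i\ge c$ for a constant $c>0$;*
2. *$\nabla G_i(a_i)=0$, and $\nabla G_i(x,\varphi_{ij}(x))$ is smooth in $x$ up to both endpoints;*
3. *$(x-x_i)\,\partial_yG_j=(x-x_j)\,\partial_yG_i$ on $\Gamma_{ij}$.*

**Theorem 3.1.** *For a smooth monotone drawing the following are equivalent:*

*(a) it is generated by some instance of Problem (1);*

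*(b) it satisfies (W);*

*(c) it is generated by strictly convex, inf-compact $C^1$ criteria with $Y=\mathbb R^2$.*

**Remark 3.1.** The given curves are reproduced exactly. By [1, Corollary 4.2], the direct problem reduces to triples of criteria. Theorem 3.1 shows that, for these drawings, the inverse problem reduces to quadruples.

**Proof.** Only (b)$\Rightarrow$(c) remains to be proved. Take concentric closed discs $B\subset\operatorname{int}B'$ with the drawing in the interior of $B$. Apply Lemma 3.2 on $B'$ and put

$$H_i=\tfrac12(x-x_i)^2+\varepsilon G_i .$$

Along $\Gamma_{ij}$ define $D_{ij}(x)=\det(\nabla H_i,\nabla H_j)$. By property 3, $D_{ij}=\varepsilon^2\det(\nabla G_i,\nabla G_j)$, and by property 2 this vanishes at both endpoints.

Let $\nu=(-\varphi_{ij}',1)$. The derivative of $H_j$ along the edge is

$$v_j=\det(\nabla H_j,\nu)=(x-x_j)(1+\varepsilon g_j(x)),$$

with $g_j$ smooth. The same formula holds for $v_i$. Hence $D_{ij}/v_j$ is smooth and is $O(\varepsilon^2)$ in the $C^2$ norm.

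The points where $\Gamma_{ij}$ meets other edges incident to $a_i$ form a finite set, to which we add $a_i$. This set is disjoint from the corresponding set for $a_j$. Choose a smooth partition $\lambda_{ij}+\lambda_{ji}=1$ along the edge, with $\lambda_{ij}=0$ near the first set and $\lambda_{ji}=0$ near the second. Set

$$c_{ij}=\lambda_{ij}D_{ij}/v_j,\qquad c_{ji}=-\lambda_{ji}D_{ij}/v_i ,$$

and extend these functions and $\varphi_{ij}$ smoothly past the endpoints, keeping the bounds.

Let $\chi_{ij}$ be a cutoff function on the plane, independent of $\varepsilon$. It equals $1$ near the part of $\Gamma_{ij}$ that supports $\lambda_{ij}$, and it vanishes near $a_i$ and near the other edges at $a_i$. Define

$$F_i=H_i+\sum_{j\ne i}\chi_{ij}\,c_{ij}(x)\,(y-\varphi_{ij}(x)).$$

On $\Gamma_{ij}$ we have $\nabla F_i=\nabla H_i+c_{ij}\nu$, and so

$$\det(\nabla F_i,\nabla F_j)=D_{ij}+c_{ji}v_i-c_{ij}v_j=0 .$$

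The derivatives of $F_i$ and $F_j$ along the edge are still $v_i$ and $v_j$, which have opposite signs at interior points. The two gradients therefore point in opposite directions. Moreover $\nabla F_i(a_i)=0$.

Off the line $x=x_i$, the Hessian of $F_i$ is

$$\begin{pmatrix}1+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon\,\partial_y^2G_i+O(\varepsilon^2)\end{pmatrix}.$$

Since $F_i$ is $C^1$, it is strongly convex on $B'$ for small $\varepsilon$. Multiply $F_i$ by a cutoff that equals $1$ near $B$ and is supported inside $B'$, and add a large multiple of $\operatorname{dist}(\cdot,B)^2$. The result is strictly convex, inf-compact and $C^1$ on $\mathbb R^2$, and it is unchanged on $B$.

Each $\Gamma_{ij}$ now consists of weakly efficient points, and Remark 2.1 finishes the proof. $\square$

**Example 3.1.** Let $a_i=(i,0)$ for $i=1,\dots,4$. Let $\varphi_{ij}(x)=\pm(x-i)(j-x)$, with the plus sign only for the edges $13$ and $24$. By Theorem 3.1, each triangle of this drawing is generated by three convex criteria. However, the cycle $1,3,2,4$ winds twice around $(5/2,0)$, so no instance of Problem (1) generates the whole drawing.

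### 3.2. The case of simple drawings

For simple drawings we need no assumption on the shape of the edges.

**Theorem 3.2.** *For a simple drawing of $K_k$ the following are equivalent:*

*(a) its image under some homeomorphism of the plane is generated by an instance of Problem (1);*

*(b) it is pseudolinear;*

*(c) its image under some homeomorphism of the plane is generated by strictly convex, inf-compact $C^1$ criteria with $Y=\mathbb R^2$.*

**Remark 3.2.** It follows that the least number of crossings in a simple system of chains is the pseudolinear crossing number of $K_k$. This is at least $(277/729-o(1))\binom k4$ by [14], whereas unrestricted drawings achieve $(3/8+o(1))\binom k4$.

**Proof.** We first show that (W) is equivalent to (b). A simple drawing of $K_4$ has at most one crossing, and a cycle without a self-crossing winds at most once. If there is a crossing, then on the sphere it is surrounded by four triangular faces. Each of the two self-crossing 4-cycles is a figure eight, whose lobes are two opposite triangles traversed with opposite orientations. Such a cycle winds twice around some point exactly when one of its lobes is the unbounded face. So (P1) gives the equivalence.

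Condition (W) is invariant under homeomorphisms, so Theorem 2.1 gives (a)$\Rightarrow$(b).

If (b) holds, use (P2) to turn the extending pseudolines into a wiring diagram. Draw its wires smoothly, with different slopes at every intersection and with the intersections at different abscissas. After relabelling, the drawing is smooth monotone, and Theorem 3.1 gives (c). The implication (c)$\Rightarrow$(a) is immediate. $\square$

## 4. The Point-Objective problem

In this section $Y=\mathbb R^2$ and $F_i=\gamma_i(\cdot-a_i)$ for norms $\gamma_i$. If all the norms coincide, the segment $a_ia_j$ is weakly efficient by the triangle inequality, so every generated drawing has straight edges. By (P4), applied to the orientations of triples, straight-line drawings of $K_k$ have only $2^{O(k\log k)}$ rotation systems.

### 4.1. Different norms give more than straight lines

**Theorem 4.1.** *Smooth strictly convex norms generate simple drawings of $K_k$ with at least $2^{k^2/8-O(k)}$ different rotation systems. For large $k$, some of these are the rotation system of no straight-line drawing.*

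**Remark 4.1.** Resolving many degeneracies independently is the classical way to count pseudoline arrangements [15, Section 6.2]. We use it here and in Lemma 4.2. In the present proof the norms perform the resolution while the points stay fixed.

**Proof.** Take the points $(t,t^3)$ for $k$ consecutive integers $t$, centred as nearly as possible at $0$. Three of them are collinear exactly when their parameters sum to zero. So no four are collinear, and $k^2/8-O(k)$ lines contain three.

Give each line $\ell$ spanned by the points a small parameter $\delta_\ell\ne0$. Use Cartesian coordinates in which $\ell$ is the $x$-axis. For $a_i=(x_i,0)\in\ell$, prescribe in a narrow double cone around $\ell$

$$\gamma_i(X,Z)=|X|\exp\int_0^{Z/X}\frac{s+t_i}{1+s^2+t_is}\,ds,\qquad t_i=\delta_\ell x_i .$$

For $t_i=0$ this is the Euclidean norm. We patch these prescriptions into the Euclidean norm using fixed cutoffs on disjoint cones. For small parameters the result is a smooth strictly convex norm.

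Where the prescription holds, the gradient of $\gamma_i$ has slope $Z/X+t_i$. For $a_i,a_j\in\ell$, the gradients of $F_i$ and $F_j$ are therefore opposite along the arc

$$y=\delta_\ell(x-x_i)(x_j-x).$$

By Remark 2.1, applied to the squares of the criteria, this arc is the chain.

Arcs belonging to the same line meet only at common endpoints. Arcs belonging to different lines are $C^1$-close to their segments, so they meet at most once and transversally. Choosing the $\delta_\ell$ one after another, and avoiding finitely many values each time, excludes triple crossings. The drawing is thus simple.

If $\ell$ contains three points, the sign of $\delta_\ell$ decides the order of the two arcs leaving an outer one. These signs can be chosen independently. $\square$

### 4.2. Different norms give less than convex criteria

The chains of norms are traced by straight lines that rotate about the demand points. The following two lemmas are proved in the Appendix.

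**Lemma 4.1.** *Let arbitrary norms $\gamma_1,\dots,\gamma_k$ generate a drawing. There are an oriented circle $S$ and continuous, weakly monotone maps $\theta,d_1,\dots,d_k$ of degree one from $S$ to the unit circle with the following properties. Put $\ell_i(\tau)=a_i+\mathbb Rd_i(\tau)$. Each ordered pair $(i,j)$ has a closed arc $J_{ij}\subset S$, possibly a point, such that:*

1. *$J_{ij}$ contains every $\tau$ for which $d_i(\tau)$ is a positive multiple of $a_j-a_i$, and $\langle\theta,a_j-a_i\rangle>0$ on $J_{ij}$;*
2. *every point of $\Gamma_{ij}$ has the form $a_i+sd_i(\tau)=a_j-td_j(\tau)$ with $\tau\in J_{ij}$ and $s,t\ge0$;*
3. *for $\tau\in J_{ij}$, either $\Gamma_{ij}$ is a segment contained in $\ell_i(\tau)$ or in $\ell_j(\tau)$, or these lines meet in a single point, which lies on $\Gamma_{ij}$ and has the form above;*
4. *seen from either endpoint, a point moving along $\Gamma_{ij}$ turns weakly monotonically through an angle less than $\pi$.*

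Call five linear orders on a finite set $X$ *straight* if there are lines $\ell_u$ ($u\in X$) and $m_1,\dots,m_5$ with the following property. Each $m_t$ meets the $\ell_u$ in single, distinct points, and these appear in the $t$-th order up to reversal and cyclic shift.

**Lemma 4.2.** *Let $\rho>0$ and let $\Xi\subset[0,1]$ be a finite set of rationals. For all large $M$ there are linear orders $<_\xi$ ($\xi\in\Xi$) on $\{1,\dots,M\}^2$ such that:*

1. *$<_\xi$ refines the ordering of the points $(g_1,g_2)$ by the value $g_1+\xi g_2$;*
2. *no five of these orders are straight on any subset with at least $\rho M^2$ elements.*

**Theorem 4.2.** *There is a pseudolinear drawing of a complete graph whose rotation system belongs to no simple drawing generated by an unconstrained Point-Objective problem, whatever the norms.*

**Remark 4.2.** By Theorem 4.1, non-stretchability alone is not enough, so the proof uses it twice. If many arcs $J_{ij}$ share a parameter $\tau$, the lines $\ell_i(\tau)$ straighten a large part of the configuration. If not, the demand points themselves straighten another part.

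**Proof.** *Construction.* By Theorems 4.1 and 3.2 and by (P3), there is a wiring diagram without triple points, with $n$ wires say, whose rotation system belongs to no straight-line drawing. Take its wires piecewise linear. Put

$$\eta=(162n^4)^{-2},\qquad m=\lceil 2n^2/\eta\rceil+1,\qquad \delta=\frac1{3n^2m},\qquad \rho=(\delta/12)^5 .$$

We replace the wires, one at a time, by thin bundles. When a wire's turn comes, the curves crossing it form $n-1$ consecutive blocks, one for each other original wire. Label these curves from left to right by strictly increasing rationals, with the labels of block $h$ in $[\frac{2h-2}{2n},\frac{2h-1}{2n}]$. Apply Lemma 4.2 to these labels with some $M\ge2/\rho$. Replace the wire by $M^2$ wires that are stacked in the order $<_\xi$ as they pass the curve labelled $\xi$.

Two wires of the bundle change their relative order at most once, because the difference of their values $g_1+\xi g_2$ is a nonzero affine function of $\xi$. At the far right we let the bundle reach the reverse of its initial order, so that every pair crosses exactly once. Triple points are removed by a small perturbation. When a labelled curve is later replaced by a bundle, its copies inherit its label.

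By (P3), the final diagram defines the rotation system of a pseudolinear drawing. It has two properties:

- Any choice of one vertex from each bundle induces the original rotation system.
- At a vertex $v$ outside a bundle $U$, the rotation restricted to $U$ is the cyclic order given by $<_{\xi_v}$ or its reverse, where $\xi_v$ is the label of $v$ with respect to $U$.

Suppose that norms generate a simple drawing with this rotation system, and apply Lemma 4.1.

*Step 1: for every $\tau\in S$ and all distinct bundles $U,V$, fewer than $\delta|U||V|$ pairs $(u,v)\in U\times V$ have $\tau\in J_{uv}$.*

Assume the contrary. We treat the case in which $U$ was built after $V$. The other case is the same with the two endpoints exchanged.

Say that a pair with $\tau\in J_{uv}$ has type I if $a_v\notin\ell_u(\tau)$, and type II otherwise. Let $R$ be the ray $a_v-\mathbb R_+d_v(\tau)$ for type I, and the ray from $a_v$ through $a_u$ for type II. By Lemma 4.1, $\Gamma_{uv}\setminus\{a_v\}$ meets the line of $R$ in a nonempty connected subset of $R$. The part of the chain between $a_v$ and this subset lies to the left of $R$, lies to its right, or is empty. This divides the pairs into six classes.

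One class has density at least $\delta/6$. Since $|V|\ge48/\delta$, averaging over the five-element subsets of $V$ gives five vertices $v$ and a set $X\subseteq U$ such that all pairs between them lie in this class and

$$|X|\ge(\delta/6-4/|V|)^5\,|U|\ge\rho|U|\ge2 .$$

For each of the five vertices, $R$ does not depend on $u\in X$. For type II this holds because all the lines $\ell_u(\tau)$ contain the same five points, so they equal one line $\ell$, and $\langle\theta(\tau),a_v-a_u\rangle>0$.

The chains at $a_v$ are disjoint apart from $a_v$, so they cannot all start along $R$. Their initial parts are therefore nested arcs on one side of $R$. Hence their rotation is, up to reversal, the order in which they meet $R$.

For type I this is the order in which the lines $\ell_u(\tau)$ meet $\ell_v(\tau)$. For type II it is the order in which the perpendiculars to $\ell$ through the points $a_u$ meet $\ell$. Since $V$ was built first, the five labels $\xi_v$ are distinct. In both cases five of the orders are straight on $X$, which contradicts Lemma 4.2.

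*Step 2: a partition of $S$.*

For $u,v$ in different bundles, choose $T_{uv}\in J_{uv}$ such that $\Gamma_{uv}$, followed from $a_v$, first meets a fixed small circle about $a_v$ in the direction $-d_v(T_{uv})$. For fixed $v$ these parameters are distinct, and their cyclic order is the rotation at $v$.

Let $\mu$ be the sum, over ordered pairs of distinct bundles $(U,V)$, of the distribution of $T_{uv}$ for uniform $u\in U$ and $v\in V$. Its total mass is less than $n^2$, and its atoms have mass at most $n^2/\min|U|\le\eta/2$. So we can cut $S$ at no more than $m$ points, none of them an atom, into open arcs $I_t$ with $\mu(I_t)\le\eta$.

Let $u,v,w$ be independent and uniform in three distinct bundles $U,V,W$. We claim that

$$\Pr(T_{uv}\text{ and }T_{uw}\text{ lie in the same }I_t)\le54n\sqrt\eta.\tag{3}$$

Write $U=\{1,\dots,M\}^2$ and $f_v(g)=(g_1+\xi_vg_2)/M\in[0,2]$. The set $U_t(v)=\{u:T_{uv}\in I_t\}$ is a union of at most two intervals of $<_{\xi_v}$. Let $\omega_t(v)$ be the total length of the real intervals spanned by their $f_v$-values. Then $\sum_t\omega_t(v)\le2$.

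An order interval spanning length $\omega$ contains every grid point at sup-distance less than $\omega M/4$ from the midpoint of its two extreme elements. So it has at least $(\omega M/4-1)_+^2$ elements. Consequently

$$\omega_t(v)\le8\sqrt{|U_t(v)|/M^2}+8/M,\qquad \mathbb E_v\,\omega_t(v)\le8\sqrt\eta+8/M .$$

The map $(f_v,f_w)$ has Jacobian $|\xi_v-\xi_w|/M^2\ge1/(2nM^2)$ in absolute value. Placing a unit square around each grid point and comparing areas, we get

$$|U_t(v)\cap U_t(w)|\le2nM^2\,(\omega_t(v)+4/M)(\omega_t(w)+4/M).$$

Average over the independent vertices $v,w$ and sum over $t$. The probability in (3) is at most

$$2n\,(8\sqrt\eta+12/M)(2+4m/M).$$

Since $M\ge4m\ge12/\sqrt\eta$, this proves (3).

*Step 3: conclusion.*

Choose one vertex from each bundle, uniformly and independently. By Step 1, the probability that some $J_{uv}$ between chosen vertices contains a cut point is less than $n^2m\delta=1/3$. By (3), the probability that some $T_{uv}$ and $T_{uw}$ with $v\ne w$ lie in the same arc is at most $54n^4\sqrt\eta=1/3$. Fix a choice for which neither event occurs.

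For each chosen $u$, the arcs $J_{uv}$ are then pairwise disjoint. By Lemma 4.1, the set $d_u(J_{uv})$ contains the direction of $a_v-a_u$, and also the direction in which $\Gamma_{uv}$ first meets a small circle about $a_u$. Directions of the first kind are distinct for different $v$ by property 1, and those of the second kind are distinct by simplicity. Since $d_u$ is weakly monotone, both kinds follow the cyclic order of the arcs $J_{uv}$.

Thus the straight-line drawing on the chosen demand points has the original rotation system, a contradiction. $\square$

## 5. Concluding remarks

For smooth monotone drawings, and for simple drawings up to homeomorphism, one condition on four criteria describes all systems of chains. In both classes, neither strict quasiconvexity nor a convex constraint produces anything that unconstrained convex criteria do not. This gives a precise form to the closing observation of [1] that the two families of functions behave alike. Allowing different norms, by contrast, strictly enlarges the straight-line class without reaching the convex one.

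We have not classified drawings that are neither simple nor smooth monotone. We also have no intrinsic description of the drawings generated by norms. The example in Theorem 4.2 is very large and is not explicit, and it would be interesting to find a small one.

## Appendix A

**Proof of Lemma 3.1.** Form a directed graph on the positions of the matrix. Draw an arrow $e\to e'$ between distinct positions if they share a row and $y_e\le y_{e'}$, or if they share a column and $y_e\ge y_{e'}$. It suffices to show that no arrow with strict inequality lies on a directed cycle. We can then let $\theta_e$ be the number of positions from which $e$ can be reached, including $e$ itself.

A simple cycle containing such an arrow cannot stay in one row or column. Merging consecutive steps in the same row or column gives cyclic sequences $(p_t)$ and $(r_t)$ of length at least two, with $p_t\ne p_{t+1}$, $r_t\ne r_{t+1}$ and

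$$y_{p_tr_t}\le y_{p_tr_{t+1}}\ge y_{p_{t+1}r_{t+1}} .$$

Take a shortest such pair of sequences, and choose $t$ so that $y_{p_tr_t}$ is maximal. Both $y_{p_{t-1}r_t}$ and $y_{p_tr_{t+1}}$ are at least $y_{p_tr_t}$, so (2) gives

$$y_{p_{t-1}r_{t+1}}>y_{p_tr_t}.$$

By maximality, this forces $p_{t-1}\ne p_{t+1}$ and $r_{t-1}\ne r_{t+1}$. In particular the length is at least three. Deleting $(p_t,r_t)$ then leaves a shorter admissible pair of sequences, a contradiction. $\square$

**Proof of Lemma 3.2.** The required properties are preserved by partitions of unity in $x$, provided that near each $x_q$ only the local solution at $x_q$ is used. So it is enough to work near one abscissa $x_0$. Outside $[x_1,x_k]$ take $G_i=y^2/2$.

*Case 1: $x_0$ is not the abscissa of a vertex.* Let $y_{pr}=\varphi_{pr}(x_0)$ for $x_p<x_0<x_r$.

This matrix satisfies (2). Indeed, if the edges $pr,qs$ both passed strictly above $ps,qr$, the cycle $p,r,q,s$ would wind twice around a point between them. If the two sides of (2) were equal, two of the four edges would cross transversally at that height, and no third edge would pass there. Moving $x_0$ slightly would then produce the strict situation.

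Take $(\theta_e)$ from Lemma 3.1 and put $\theta_e(x)=\theta_e$, with one exception. If two adjacent edges cross at $(x_0,y_0)$, put $\theta_e(x)=\theta_e\pm(\varphi_e(x)-y_0)$ for both of them, with the plus sign when they share their left endpoint.

For $x$ near $x_0$ there are smooth functions $h_i$ such that $h_i(x,\varphi_e(x))=\theta_e(x)$ for these edges at $a_i$, and such that $\partial_yh_i$ has the sign of $x_0-x_i$. To obtain $h_i$, interpolate monotonically at $x=x_0$, using $\theta_e\pm(y-y_0)$ near a crossing of two edges at $a_i$. Then correct near the other nodes by small multiples of bump functions.

Choose $G_i$ with $\partial_yG_i=(x-x_i)h_i$. Both sides of property 3 equal $(x-x_i)(x-x_j)\theta_{ij}(x)$.

*Case 2: $x_0=x_q$.* Use the rows $p\le q$ and the columns $r\ge q$. For $p<q<r$ put

$$y_{pr}=\varphi_{pr}(x_q),\qquad y_{qq}=y_q,$$

$$y_{pq}=y_q-\sigma(K+\varphi_{pq}'(x_q)),\qquad y_{qr}=y_q+\sigma(K+\varphi_{qr}'(x_q)),$$

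where $K$ exceeds all slopes in absolute value and $\sigma>0$ is small.

We check (2) for each $2\times2$ submatrix.

- If it avoids row $q$ and column $q$, the argument of Case 1 applies.
- If it uses both, (2) follows from $y_{pq}<y_{qq}<y_{qr}$.
- If it uses exactly one, then two of its entries are close to $y_q$ and the other two are not. If those other two are equal, (2) is immediate. Otherwise the four entries are ordered like the four edges just to one side of $x_q$, and Case 1 applies.

Take $(\theta_e)$ from Lemma 3.1. For $i\ne q$ proceed as in Case 1, extending the edges at $a_q$ smoothly past $x_q$.

It remains to define $G_q$. On each side of $a_q$, the numbers $\theta_e$ increase with the slopes of the edges. Put $s=x-x_q$ and $\psi_e(x)=(\varphi_e(x)-y_q)/s$, which is smooth. Choose smooth functions $h_\pm(x,w)$ such that $\partial_wh_\pm>0$, $h_\pm=w$ for large $|w|$, and $h_\pm(x,\psi_e(x))=\theta_e$ for the edges on the side $\pm s>0$. On that side define

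$$G_q=s^2\int_0^{(y-y_q)/s}h_\pm(x,w)\,dw=\tfrac12(y-y_q)^2+s^2\kappa_\pm\Big(x,\frac{y-y_q}{s}\Big).$$

Here $\kappa_\pm$ is smooth and $\partial_w\kappa_\pm=0$ for large $|w|$. So the last term has gradient $O(s)$ and bounded second derivatives, and $G_q$ extends across $s=0$ as a $C^1$ function with $\nabla G_q(a_q)=0$. Along each edge $w=\psi_e(x)$, so the gradient is smooth up to $a_q$. Finally, $\partial_yG_q=sh_\pm$ and $\partial_y^2G_q=\partial_wh_\pm$, as required. $\square$

**Proof of Lemma 4.1.** For a unit vector $\theta$, consider the boundary points of the unit ball of $\gamma_i$ at which $\theta$ is an outer normal. Their directions form a closed arc, which is a single point for all but countably many $\theta$. Obtain $S$ from the circle of normals by inserting intervals of summable lengths at the exceptional normals. On each inserted interval keep $\theta$ constant and let every $d_i$ run through its arc. This gives the maps in the statement, and $\langle\theta,d_i\rangle>0$.

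Any point of the form $a_i+sd_i(\tau)=a_j-td_j(\tau)$ with $s,t\ge0$ is weakly efficient, because the line through it normal to $\theta(\tau)$ separates the two strict lower level sets.

On the open arc where $\langle\theta,a_j-a_i\rangle>0$, let $\alpha_i,\alpha_j\in(-\pi,\pi)$ be the angles from $a_j-a_i$ to $d_i$ and $d_j$. They are continuous and nondecreasing, and they pass from negative to positive values. Let $J_{ij}=\{\alpha_i\alpha_j\le0\}$, the arc spanned by their zero sets. Property 1 holds.

If $\alpha_i$ and $\alpha_j$ have a common zero, the segment $a_ia_j$ lies in the arc $\Gamma_{ij}$ and so equals it. In this case $J_{ij}$ is the union of the two zero sets, and properties 2–4 follow.

Otherwise, for $\tau\in J_{ij}$ the vectors $d_i(\tau)$ and $d_j(\tau)$ are independent and their cone contains $a_j-a_i$. So the two lines meet in a single point of the required form. As $\tau$ runs through $J_{ij}$, this point moves continuously inside $\Gamma_{ij}$ from one endpoint to the other, and hence covers it. On $J_{ij}$, each of $\alpha_i,\alpha_j$ is monotone and does not change sign, which gives property 4. $\square$

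**Proof of Lemma 4.2.** Break the ties of $g_1+\xi g_2$ uniformly at random, independently for each $\xi$ and each value. If $Q$ is a common denominator of $\Xi$, there are at most $2QM$ values for each $\xi$.

Fix a set $X$ of size $s\ge\rho M^2$, and let $n_1,n_2,\dots$ be the sizes of its tie classes for one $\xi$. The probability that $<_\xi$ restricts to a given order on $X$ is at most

$$\prod_h\frac1{n_h!}\le\prod_h\Big(\frac e{n_h}\Big)^{n_h}\le\Big(\frac{2eQM}{s}\Big)^s=s^{-(1/2-o(1))s}.$$

For five given orders at five different values of $\xi$, the probability is at most $s^{-(5/2-o(1))s}$.

Next we count the straight quintuples of orders on $X$. After a rotation no line is vertical, so the lines depend on $2s+10$ parameters. The orders of the intersection points are determined by the signs of at most $5s^2$ polynomials of degree at most two, none of which vanishes at the configuration. By (P4), with a factor $(2s)^5$ for reversals and shifts, there are at most $s^{(2+o(1))s}$ straight quintuples.

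Finally, there are at most $2^{M^2}|\Xi|^5$ choices of $X$ and of five labels. Since $s\ge\rho M^2$, the probability that some choice is straight tends to zero as $M\to\infty$. $\square$
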